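\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\SNR}{\operatorname{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Signal Learning and Noise Memorization in Private Training:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Lei, Fu, Wang, Wang and Xu gave conditions on the signal-to-noise ratio (SNR) and the privacy budget under which a two-layer CNN trained by noisy gradient descent learns the feature signal, or memorizes the data noise instead. We give a short, self-contained proof of both cases under weaker hypotheses. We treat the private noise as part of the initialization and control it with one maximal inequality. In each case we then follow one fixed filter and apply the same scalar growth estimate. Signal learning needs no global bound on the coefficients, and memorization needs only one potential function. We also correct a side estimate in the original memorization theorem, the bound on opposite-label coefficients. We prove it as stated for privacy budgets $\varepsilon\le d^{q/4}$, where $d$ is the dimension and $q$ the degree of the activation. In general we prove it with an extra term, and a counterexample shows that this term cannot be dropped.
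\end{abstract}

\section{Introduction}

Differential privacy \cite{dwork} is usually obtained in deep learning by adding Gaussian noise to the gradients \cite{abadi}. The resulting loss of accuracy depends strongly on the quality of the features \cite{tramer}. To explain this, Ding et al.\ \cite{ding} studied noisy gradient descent in the model of Cao et al.\ \cite{cao}. Each of $n$ inputs consists of a signal patch $y\vv$ and a Gaussian patch $\bxi$ in $\mathbb R^d$. The learner is a two-layer CNN of width $m$ with activation $\max\{0,z\}^q$, $q>2$. Their main theorem is the following.

\begin{theorem}[Informal; Theorem 1.1 of \cite{ding}]\label{thm:informal}
Let $\varepsilon$ be the privacy budget, and let $\SNR$ be the ratio of $\|\vv\|_2$ to the typical length of $\bxi$. Assume the conditions on dimension, width, step size and initialization recalled in Section~\ref{sec:main}.
\begin{itemize}[leftmargin=1.5em]
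\item If $\min\{\SNR\cdot n\varepsilon,\ \SNR^q\cdot n\}\ge\widetilde\Omega(1)$, the network learns the feature signal.
\item If $\min\{\SNR^{-1}\cdot\varepsilon,\ \SNR^{-q}\cdot n^{-1}\}\ge\widetilde\Omega(1)$, the network memorizes the data noise.
\end{itemize}
\end{theorem}

The formal statements are Theorems 4.6 and 4.10 of \cite{ding} (we use the numbering of the arXiv version). They concern the coefficients of the filters along the patches. The argument there first bounds all coefficients throughout training, by an induction supported by five lemmas (Proposition F.3 and Lemmas F.4--F.8). For each regime it then introduces stopping times and unrolls a geometric recursion for a maximum over filters, perturbed at every step by the private noise. Most of this can be avoided. Our contributions are as follows.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{A growth recursion with no noise term.} The initialization plus the accumulated private noise is a Gaussian walk independent of the data. For a quarter of the filters, this walk stays aligned with a given patch during the whole period of interest. The coefficient of such a filter obeys a deterministic inequality, which is the same in both regimes. Signal learning follows at once.
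\item \textbf{Averaging over filters.} In the memorization regime, samples learned early could interfere with samples learned late. A potential function bounds the $\ell_q$ mean of the coefficients over the filters. Since many filters are aligned, one of them sees little interference.
\item \textbf{Weaker hypotheses and a correction.} We drop most upper bounds on the initialization scale and save a logarithmic factor in the training time. We also show that the bound of \cite{ding} on opposite-label coefficients can fail for wide networks with very large $\varepsilon$, and we give a bound valid in all cases.
\end{itemize}

The complete proof is in Appendices~\ref{app:support}--\ref{app:noise} and uses only standard tail inequalities. Appendix~\ref{app:counter} contains the counterexample and is not needed for the proof. We do not treat the corollaries of \cite{ding} on training and test loss, which require further assumptions.

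\section{Related Work}

\noindent\textbf{Theory on Differentially Private Learning.}
The closest work is \cite{ding}, and we know of no other proof of its theorem. Shi et al.\ \cite{shi} show that private training of Huberized ReLU networks can generalize better than ordinary training. For ReLU networks trained by DP-SGD, Xu and Chen \cite{xu} study fairness and robustness, and Zhang et al.\ \cite{zhang} study long-tailed data. These papers concern other activations and other questions.

\medskip
\noindent\textbf{Feature Learning Theory.}
Several of our ingredients are known. The signal-noise decomposition, its monotonicity and the threshold $n\SNR^q\approx1$ are due to Cao et al.\ \cite{cao}. So are the arguments behind Lemma~\ref{lem:slow} and Lemma~\ref{lem:potential}(b). Lemma~\ref{lem:growth} is a form of the tensor power method estimate of Allen-Zhu and Li \cite{allenzhu}. For ReLU networks, Kou et al.\ \cite{kou} use sums over filters and a constant fraction of well-initialized filters, and Meng et al.\ \cite{meng} compare the dynamics with logarithmically growing sequences. Our potential is in the same spirit. Ding et al.\ already bound the accumulated private noise. What we add is a way to keep its increments out of the growth recursion, and the selection of one filter by an $\ell_q$ average.

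\section{Preliminaries}

We use the model of \cite{ding}. The exponent $q>2$ is fixed, constants depend only on $q$, and $d$ is sufficiently large in terms of $q$. We write $\|\cdot\|$ for the Euclidean norm and $L=\log d$.

\begin{definition}[Data Distribution]
Fix $\vv\in\mathbb R^d\setminus\{0\}$ and $\sigma_\xi>0$. A sample has a uniform label $y\in\{\pm1\}$ and input $\x=[y\vv,\bxi]$, where $\bxi\sim\mathcal N\big(0,\sigma_\xi^2(\mathbf I-\vv\vv^\top/\|\vv\|^2)\big)$ is independent of $y$. We put
\[
a=\|\vv\|,\qquad b=\sigma_\xi\sqrt d,\qquad \SNR=a/b .
\]
\end{definition}

\noindent\textbf{Learner Model.}
With $\sigma(z)=\max\{0,z\}^q$ and filters $\w_{j,r}\in\mathbb R^d$ for $j\in\{\pm1\}$ and $r\in[m]$, the network is
\[
f=F_{+1}-F_{-1},\qquad F_j(\x)=\frac1m\sum_{r=1}^m\big[\sigma(\ip{\w_{j,r}}{y\vv})+\sigma(\ip{\w_{j,r}}{\bxi})\big].
\]

\noindent\textbf{Noisy Gradient Descent.}
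Given $n$ independent samples, let $\mathcal L=\frac1n\sum_i\log(1+e^{-y_if(\x_i)})$. The filters start from independent $\mathcal N(0,\sigma_0^2\mathbf I)$ vectors and follow
\begin{equation}\label{eq:gd}
\w_{j,r}^{(t+1)}=\w_{j,r}^{(t)}-\eta\big(\nabla_{\w_{j,r}}\mathcal L(\mathbf W^{(t)})+\z_{j,r}^{(t)}\big),\qquad \z_{j,r}^{(t)}\sim\mathcal N(0,\sigma_z^2\mathbf I).
\end{equation}
The private noise is independent across steps and independent of the data and the initialization. It may be shared between filters or drawn separately for each.

As in \cite[Proposition 4.3 and Lemma 4.4]{ding}, the noise is calibrated to a horizon $T$ of admissible length:
\begin{equation}\label{eq:calib}
\sigma_z\le\frac{B\sqrt T\,(a+b)}{mn\varepsilon},\qquad T\le B\,T_p,\qquad T_p:=\frac{mn\varepsilon\sigma_0}{\eta(a+b)} .
\end{equation}
Here $B\ge1$ collects the logarithmic factors, including the dependence on the privacy parameter $\delta$. This covers every horizon $T\le T_p^*$ allowed in \cite{ding}. The theorem concerns the dynamics \eqref{eq:gd}, and we make no claim about the privacy of this unclipped algorithm.

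\section{Main Results}\label{sec:main}

Let $g_i^{(t)}=(1+e^{y_if(\x_i)})^{-1}\in(0,1)$, evaluated at step $t$, and set
\[
\lambda_v=\frac{\eta a^2}{m},\qquad \lambda_\xi=\frac{\eta b^2}{nm},\qquad \lambda_i=\frac{\eta\|\bxi_i\|^2}{nm},\qquad s_v=\sigma_0a,\qquad s_\xi=\sigma_0b .
\]

\begin{definition}[Decomposition]
Let $\uu_{j,r}^{(t)}=\w_{j,r}^{(0)}-\eta\sum_{k<t}\z_{j,r}^{(k)}$. Starting from zero, define
\begin{align}
\Gamma_{j,r}^{(t+1)}&=\Gamma_{j,r}^{(t)}+\frac{\lambda_v}{n}\sum_{i=1}^n g_i^{(t)}\sigma'(\ip{\w_{j,r}^{(t)}}{y_i\vv}),\label{eq:Gamma}\\
\Phi_{j,r,i}^{(t+1)}&=\Phi_{j,r,i}^{(t)}+jy_i\,\lambda_i\,g_i^{(t)}\sigma'(\ip{\w_{j,r}^{(t)}}{\bxi_i}).\label{eq:Phi}
\end{align}
\end{definition}

Writing out the gradient in \eqref{eq:gd} and summing over the steps gives
\begin{equation}\label{eq:decomp}
\w_{j,r}^{(t)}=\uu_{j,r}^{(t)}+j\,\Gamma_{j,r}^{(t)}\frac{\vv}{\|\vv\|^2}+\sum_{i=1}^n\Phi_{j,r,i}^{(t)}\frac{\bxi_i}{\|\bxi_i\|^2}.
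\end{equation}
Since $\vv,\bxi_1,\dots,\bxi_n$ are almost surely linearly independent when $n<d$, these are the coefficients of \cite{ding}. The sequences $\Gamma_{j,r}$ and $\Phi_{y_i,r,i}$ are nondecreasing, and $\Phi_{-y_i,r,i}$ is nonincreasing. The last two are denoted $\bar\Phi$ and $\underline\Phi$ in \cite{ding}.

A sequence that starts at $s$ and has increments $\lambda x^{q-1}$ becomes large after about $1/(\lambda s^{q-2})$ steps. We therefore define
\[
\tau_v=\frac1{\lambda_vs_v^{q-2}},\qquad \tau_\xi=\frac1{\lambda_\xi s_\xi^{q-2}},\qquad T_1=\big\lceil K\min\{\tau_v,\tau_\xi\}\big\rceil,
\]
where $K\ge1$ is the constant of Lemma~\ref{lem:growth}. The ratio $\tau_\xi/\tau_v=n\SNR^q$ decides which coefficients grow first. One set of conditions serves both regimes.

\begin{condition}\label{con}
Suppose that:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item $n,m\ge L^2$, $\ d\ge m^2n^4$ and $\eta\le\min\{a^{-2},b^{-2}\}$.
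\item $\max\{s_v,s_\xi\}\le1/L$.
\item $\varepsilon\cdot\max\{ns_v^q,\ s_\xi^q\}\ge B^3L^2$.
\end{enumerate}
\end{condition}

In comparing with \cite{ding}, we read $\widetilde O$ and $\widetilde\Omega$ in a hypothesis in the usual way: the inequality holds with a sufficiently large polylogarithmic factor to spare. We write $\lesssim$ for this. The first three items of their Conditions 4.5 and 4.9 imply (C1).

\subsection{Feature Signal Learning}

\begin{theorem}\label{thm:signal}
Assume Condition~\ref{con} and $n\SNR^q\ge L^q$. Then $T_1=O\big(m/(\eta\sigma_0^{q-2}a^q)\big)$ and $T_1\le T_p$. With probability at least $1-1/d$:
\begin{itemize}
\item $\max_r\Gamma_{j,r}^{(T_1)}\ge2$ for both $j\in\{\pm1\}$.
\item $|\Phi_{j,r,i}^{(t)}|\le\sigma_0\sigma_\xi\sqrt d$ for all $j,r,i$ and $t\le T_1$.
\end{itemize}
\end{theorem}

This contains Theorem 4.6 of \cite{ding}, whose initialization condition reads
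\[
(n\varepsilon)^{-1/q}\lesssim s_v\lesssim n^{-1/(2q)},\qquad s_\xi\lesssim\min\{\varepsilon^{-1/q},(n\varepsilon)^{-1-1/q}\}.
\]
The lower bound on $s_v$ gives (C3). The two bounds on $s_v$ give $n\varepsilon\ge1$, so the upper bounds give (C2). That range of $\sigma_0$ is nonempty only if $\SNR\ge n\varepsilon$. In contrast, the choice $\sigma_0=1/(L\max\{a,b\})$ satisfies (C2) and (C3) as soon as $n\varepsilon\min\{1,\SNR^q\}\ge B^3L^{q+2}$.

\subsection{Data Noise Memorization}

\begin{theorem}\label{thm:noise}
Assume Condition~\ref{con}, $n\SNR^q\le L^{-q}$ and $s_\xi\ge L^2n/\sqrt d$. Then $T_1=O\big(mn/(\eta\sigma_0^{q-2}b^q)\big)$ and $T_1\le T_p$. With probability at least $1-1/d$:
\begin{itemize}
\item $\max_r\Phi_{y_i,r,i}^{(T_1)}\ge2$ for every $i\in[n]$.
\item $\Gamma_{j,r}^{(t)}\le\sigma_0\|\vv\|$ for all $j,r$ and $t\le T_1$.
\item $|\Phi_{-y_i,r,i}^{(t)}|\le L^2\big(\sigma_0\sigma_\xi\sqrt d+nm^{1/q}/\sqrt d\big)$ for all $r,i$ and $t\le T_1$.
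\end{itemize}
\end{theorem}

Theorem 4.10 of \cite{ding} assumes $n\SNR^q\lesssim1$ and
\begin{equation}\label{eq:theirs}
\varepsilon^{-1/q}\lesssim s_\xi\lesssim1,\qquad n/\sqrt d\lesssim s_v\lesssim(n\varepsilon)^{-1/q}.
\end{equation}
Since $s_v\le s_\xi$ in this regime, our hypotheses follow. We thus recover its time bound\footnote{The factor $(\sigma_\xi^2\sqrt d)^q$ printed there is a misprint for $(\sigma_\xi\sqrt d)^q$, as the recursion in its proof shows.} and its first two conclusions in full. Together with Theorem~\ref{thm:signal}, this proves Theorem~\ref{thm:informal}.

The third conclusion is stated in \cite{ding} as $\widetilde O(\sigma_0\sigma_\xi\sqrt d)$, without our second term. Under \eqref{eq:theirs} that term is at most $s_\xi$, and the two statements agree, in each of the following cases:
\begin{itemize}
\item $\varepsilon\le d^{q/4}$, because then $nm^{1/q}/\sqrt d\le d^{-1/4}\le\varepsilon^{-1/q}\le s_\xi$;
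\item $m\le\SNR^{-q}$ (for instance $m\le n$), because then $nm^{1/q}/\sqrt d\le s_v/\SNR=s_\xi$.
\end{itemize}
Without some such restriction, the original bound is false.

\begin{proposition}\label{prop:counter}
Let $q=3$, $m=\lceil e^{\sqrt L}\rceil$ and $B=L^{O(1)}$. There are parameters satisfying the hypotheses of \cite[Theorem 4.10]{ding}, with any prescribed polylogarithmic factor to spare, for which the following has probability at least $d^{-1/2-o(1)}$. At every time $t$ with $\min_i\max_r\Phi^{(t)}_{y_i,r,i}\ge2$,
\[
\max_{r,i}|\Phi^{(t)}_{-y_i,r,i}|\ge m^{1/3}L^{-O(1)}\cdot\sigma_0\sigma_\xi\sqrt d .
\]
\end{proposition}

Here $m^{1/3}$ exceeds every power of $L$, and the probability exceeds the permitted failure probability $1/d$. The cause is that a single coefficient can reach $m^{1/q}$ before the loss saturates. The logarithmic bound in \cite[Proposition F.3]{ding} misses this because its proof drops the factor $1/m$ from $F_j$.

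\section{Conclusion}

In this model, private training is governed by the shorter of two times, $\tau_v$ and $\tau_\xi$. The privacy budget is used once, to keep the accumulated private noise below the initialization scale up to that time. After this step the argument is deterministic, and one filter for each class or each sample gives the theorem.

\appendix

\section{Support Lemmas}\label{app:support}

Condition~\ref{con} is assumed throughout. It gives $\lambda_v,\lambda_\xi\le1$ and $\tau_v,\tau_\xi\ge1$, so $T_1\le2K\min\{\tau_v,\tau_\xi\}$. The first lemma is the only probabilistic step of the proof.

\begin{lemma}\label{lem:event}
Let $\rho=6\sqrt{L/d}$. We have $T_1\le T_p$. With probability at least $1-1/d$, the following hold for all $j\in\{\pm1\}$ and all patches $\p\in\{\vv,-\vv,\bxi_1,\dots,\bxi_n\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each label occurs at least $n/4$ times, $b/2\le\|\bxi_i\|\le2b$, and $|\ip{\bxi_i}{\bxi_k}|\le\rho\|\bxi_k\|^2$ for $i\ne k$.
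\item For all $r$ and $t\le T_1$, $\ |\ip{\uu_{j,r}^{(t)}-\w_{j,r}^{(0)}}{\p}|\le\sigma_0\|\p\|/4$ and $|\ip{\uu_{j,r}^{(t)}}{\p}|\le4\sqrt L\,\sigma_0\|\p\|$.
\item For at least $m/4$ indices $r$, the filter $(j,r)$ is \emph{aligned} with $\p$, meaning that $\ip{\uu_{j,r}^{(t)}}{\p}\ge\sigma_0\|\p\|/4$ for all $t\le T_1$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:event}]
By (C2), (C3) and \eqref{eq:calib},
\[
\frac{T_1}{T_p}\le\frac{2K(s_v+s_\xi)}{\varepsilon\max\{ns_v^q,s_\xi^q\}}\le\frac1{B^3L^2},
\qquad
\eta\sigma_z\sqrt{T_1}\le B^{3/2}\sigma_0\sqrt{T_1/T_p}\le\frac{\sigma_0}{L}.
\]
We take a union bound over $O(n^2+mn)=O(d)$ events, each of probability $O(d^{-4})$.

For (i), a label count fails with probability at most $e^{-n/8}$ by Hoeffding's inequality. A norm bound fails with probability $e^{-\Omega(d)}$, since $\|\bxi_i\|^2/\sigma_\xi^2\sim\chi^2_{d-1}$. Given $\bxi_k$ with $\|\bxi_k\|\ge b/2$, the product $\ip{\bxi_i}{\bxi_k}$ is a centered Gaussian with standard deviation $\sigma_\xi\|\bxi_k\|\le2\|\bxi_k\|^2/\sqrt d$. Its absolute value exceeds $3\sqrt L$ standard deviations with probability at most $2d^{-9/2}$.

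Now condition on the data. For fixed $j$ and $\p$, the $m$ variables $\ip{\w_{j,r}^{(0)}}{\p}/(\sigma_0\|\p\|)$ are independent standard Gaussians. Each exceeds $3\sqrt L$ in absolute value with probability at most $2d^{-9/2}$. Each is at least $1/2$ with probability greater than $0.3$, so by Hoeffding's inequality at least $m/4$ of them are, except with probability $e^{-m/200}$.

Finally, L\'evy's inequality states that $\Pr(\max_{t\le N}|S_t|>x)\le2\Pr(|S_N|>x)$ for partial sums of independent symmetric variables. Hence, for each $j,r,\p$, the first bound in (ii) fails with probability at most $4e^{-L^2/32}$. The second bound in (ii) and statement (iii) follow by the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $c_0=(1+e^{2\cdot3^q})^{-1}$. There is a constant $K\ge1$ with the following property. Let $\lambda,s\in(0,1]$ and let $N\ge K/(\lambda s^{q-2})$ be an integer. If $x_0=0$ and
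\[
x_{t+1}\ge x_t+\frac{c_0\lambda}{4}\Big(x_t+\frac s{16}\Big)^{q-1}\qquad\text{for all }t<N,
\]
then $x_N\ge2$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:growth}]
Put $\theta=c_0\lambda/4\le1$. If $x_N<2$, the increasing sequence $x_t+s/16$ stays in $[s/16,3]$. For $0<\zeta\le3$, each step from a point of $[\zeta,2\zeta)$ has length at least $\theta\zeta^{q-1}$. So this interval contains at most $1+1/(\theta\zeta^{q-2})\le(1+3^{q-2})/(\theta\zeta^{q-2})$ terms with $t<N$. Summing the geometric series over $\zeta=2^ks/16$, $k\ge0$, gives $N\le C/(\lambda s^{q-2})$ for a constant $C$. Take $K=C+1$.
\end{proof}

\section{Decomposition}

From now on we work on the event of Lemma~\ref{lem:event} and at times $t\le T_1$, omitting $t$ when it is clear. We have $\lambda_\xi/4\le\lambda_i\le4\lambda_\xi$ and $\rho n\le1$. Since $\vv\perp\bxi_i$, equation \eqref{eq:decomp} gives
\begin{align}
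\ip{\w_{j,r}}{j\vv}&=\ip{\uu_{j,r}}{j\vv}+\Gamma_{j,r}, & |\ip{\uu_{j,r}}{\vv}|&\le4\sqrt L\,s_v,\label{eq:ipv}\\
\big|\ip{\w_{j,r}}{\bxi_i}-\ip{\uu_{j,r}}{\bxi_i}-\Phi_{j,r,i}\big|&\le\rho\sum_{k=1}^n|\Phi_{j,r,k}|, & |\ip{\uu_{j,r}}{\bxi_i}|&\le8\sqrt L\,s_\xi.\label{eq:ipxi}
\end{align}
We call $\ip{\w_{j,r}}{\p}$ the \emph{response} of the filter to $\p$, and $\rho\sum_k|\Phi_{j,r,k}|$ its \emph{interference}. Since $y_if(\x_i)\le F_{y_i}(\x_i)$,
\begin{equation}\label{eq:g}
F_{y_i}(\x_i)\le2\cdot3^q\quad\Longrightarrow\quad g_i\ge c_0 .
\end{equation}
This applies whenever all responses of the filters of class $y_i$ to the two patches of $\x_i$ are at most $3$.

The next lemma says that the coefficients with the longer time scale hardly move.

\begin{lemma}\label{lem:slow}
For all $j,r,i$ and $t\le T_1$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\SNR^q\ge L^q$, then $|\Phi_{j,r,i}^{(t)}|\le s_\xi$ and $|\ip{\w_{j,r}^{(t)}}{\bxi_i}|\le Ls_\xi\le1$.
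\item If $n\SNR^q\le L^{-q}$, then $\Gamma_{j,r}^{(t)}\le s_v$ and $|\ip{\w_{j,r}^{(t)}}{\vv}|\le Ls_v\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slow}]
Let $(\lambda,s,\tau)$ be $(\lambda_\xi,s_\xi,\tau_\xi)$ in case (a) and $(\lambda_v,s_v,\tau_v)$ in case (b). In both cases $T_1\le2K\tau/L^q$. As long as the coefficients in question are at most $s$ in absolute value, \eqref{eq:ipxi} or \eqref{eq:ipv} bounds the corresponding responses by $(8\sqrt L+2)s\le Ls$. By \eqref{eq:Phi} or \eqref{eq:Gamma}, one step then moves each coefficient by at most $4q\lambda(Ls)^{q-1}=4qL^{q-1}s/\tau$. The total over $T_1$ steps is at most $8qKs/L\le s$, so the claim follows by induction.
\end{proof}

\section{Signal Learning}

\begin{proof}[\bf Proof of Theorem~\ref{thm:signal}]
Here $T_1=\lceil K\tau_v\rceil$, and the second conclusion is Lemma~\ref{lem:slow}(a).

Fix $j$ and suppose that $\Gamma_{j,r}^{(T_1)}<2$ for every $r$. By monotonicity the same holds at all earlier times. By \eqref{eq:ipv} and Lemma~\ref{lem:slow}(a), the responses of class $j$ to $j\vv$ and to every $\bxi_i$ are at most $3$. So \eqref{eq:g} gives $g_i^{(t)}\ge c_0$ for all samples with $y_i=j$, of which there are at least $n/4$.

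Take a filter $(j,r)$ aligned with $j\vv$. By \eqref{eq:ipv}, its response to $j\vv$ is at least $\Gamma_{j,r}^{(t)}+s_v/4$. Therefore \eqref{eq:Gamma} gives
\[
\Gamma_{j,r}^{(t+1)}\ge\Gamma_{j,r}^{(t)}+\frac{c_0\lambda_v}{4}\Big(\Gamma_{j,r}^{(t)}+\frac{s_v}{16}\Big)^{q-1}\qquad(t<T_1).
\]
Lemma~\ref{lem:growth} yields $\Gamma_{j,r}^{(T_1)}\ge2$, a contradiction.
\end{proof}

\section{Noise Memorization}\label{app:noise}

Assume the hypotheses of Theorem~\ref{thm:noise}, so that $T_1=\lceil K\tau_\xi\rceil$. To repeat the previous argument we need an aligned filter with small interference. Define
\[
A_i^{(t)}=\Big(\frac1m\sum_{r=1}^m\big(\Phi_{y_i,r,i}^{(t)}\big)^q\Big)^{1/q},
\qquad
h=8\sqrt L\,s_\xi+\rho n\cdot qLm^{1/q}.
\]
Condition (C1) gives $nm^{1/q}\le d^{1/4}$. With (C2), this gives $h\le1/2$.

\begin{lemma}\label{lem:potential}
For all $j,r,i$ and $t\le T_1$:
\[
\textup{(a)}\ \ A_i^{(t)}\le qL,\qquad
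\textup{(b)}\ \ \Phi_{-y_i,r,i}^{(t)}\ge-2h,\qquad
\textup{(c)}\ \ \big|\ip{\w_{j,r}^{(t)}}{\bxi_i}-\Phi_{j,r,i}^{(t)}\big|\le h .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:potential}]
At any time, (a) and (b) bound every $|\Phi_{j,r,i}|$ by $qLm^{1/q}$, so they imply (c) by \eqref{eq:ipxi}. Both hold at time $0$. We assume them up to time $t<T_1$ and prove them at time $t+1$.

For (b), if $\Phi_{-y_i,r,i}^{(t)}\le-h$, then the response is nonpositive by (c) and the coefficient does not move. Otherwise the response is at most $h$, and the coefficient decreases by at most $4q\lambda_\xi h^{q-1}\le h$.

For (a), consider any time up to $t$. Put $\alpha_r=\max\{0,\ip{\w_{y_i,r}}{\bxi_i}\}$ and $P=(\frac1m\sum_r\alpha_r^q)^{1/q}$. Then $\alpha_r\le m^{1/q}P$ and $F_{y_i}(\x_i)\ge P^q$. Also $A_i\le P+1$, by (c) and the triangle inequality in $\ell_q$.

A filter of class $-y_i$ has response at most $4\sqrt L\,s_v\le1/2$ to $y_i\vv$, by \eqref{eq:ipv} and $\Gamma\ge0$. Its response to $\bxi_i$ is at most $h\le1/2$, by (c). Hence $F_{-y_i}(\x_i)\le1$ and $g_i\le e^{1-P^q}$. By \eqref{eq:Phi}, each $\Phi_{y_i,r,i}$ increases in one step by at most
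\[
4q\lambda_\xi\,mP^{q-1}e^{1-P^q}\le Cm\lambda_\xi\,e^{-P-1}\le\theta e^{-A_i},
\]
where $C=4q\sup_{x\ge0}x^{q-1}e^{2+x-x^q}$ and $\theta=Cm\lambda_\xi\le C/n\le1$. By the triangle inequality, $A_i$ also increases by at most $\theta e^{-A_i}$. Since $e^x\le1+2x$ on $[0,1]$, the potential $e^{A_i}$ increases by at most $2\theta$. Using $m\le\sqrt d$ and $s_\xi\ge d^{-1/2}$, we conclude that
\[
\exp\big(A_i^{(t+1)}\big)\le1+2\theta T_1\le1+4CK\,m\,s_\xi^{2-q}\le d^{\,q}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:noise}]
The second conclusion is Lemma~\ref{lem:slow}(b). The third is Lemma~\ref{lem:potential}(b), since $2h\le L^2(s_\xi+nm^{1/q}/\sqrt d)$.

Fix $i$, put $j=y_i$, and suppose that $\Phi_{j,r,i}^{(T_1)}<2$ for every $r$. By monotonicity the same holds at all earlier times. By Lemmas~\ref{lem:slow}(b) and \ref{lem:potential}(c), the responses of class $j$ to both patches of $\x_i$ are at most $3$. So \eqref{eq:g} gives $g_i^{(t)}\ge c_0$.

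For every $k$ we have $\frac1m\sum_r|\Phi_{j,r,k}^{(T_1)}|\le qL$. This follows from Lemma~\ref{lem:potential}(a) and Jensen's inequality if $y_k=j$, and from Lemma~\ref{lem:potential}(b) otherwise. At least $m/4$ filters $(j,r)$ are aligned with $\bxi_i$, so one of them has $\sum_k|\Phi_{j,r,k}^{(T_1)}|\le4qnL$. By monotonicity, its interference at every time $t\le T_1$ is at most
\[
4q\rho nL=24qL^{3/2}n/\sqrt d\le s_\xi/16 .
\]
Alignment gives $\ip{\uu_{j,r}^{(t)}}{\bxi_i}\ge s_\xi/8$. By \eqref{eq:ipxi}, the response of this filter to $\bxi_i$ is therefore at least $\Phi_{j,r,i}^{(t)}+s_\xi/16$. Now \eqref{eq:Phi} gives
\[
\Phi_{j,r,i}^{(t+1)}\ge\Phi_{j,r,i}^{(t)}+\frac{c_0\lambda_\xi}{4}\Big(\Phi_{j,r,i}^{(t)}+\frac{s_\xi}{16}\Big)^{q-1}\qquad(t<T_1).
\]
Lemma~\ref{lem:growth} yields $\Phi_{j,r,i}^{(T_1)}\ge2$, a contradiction.
\end{proof}

\section{Counterexample to the Uncorrected Bound}\label{app:counter}

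In the example, one filter memorizes a sample early. It then responds strongly to a sample of the other label, and training has to cancel this response.

\begin{proof}[\bf Proof of Proposition~\ref{prop:counter}]
\textbf{Parameters.} Let $R\ge BL^2$ be any fixed power of $L$. Exponents in $L^{O(1)}$ may depend on this power. Take
\[
n=\lceil R\rceil,\quad b=1,\quad a=R^{-2}n^{-1/3},\quad \eta=1/R,\quad \sigma_0=R^3n^{4/3}/\sqrt d,\quad \varepsilon=(R/\sigma_0)^3 .
\]
Then $s_\xi=R\varepsilon^{-1/3}$, $\ s_v=Rn/\sqrt d=(n\varepsilon)^{-1/3}/R$ and $n\SNR^3=R^{-6}$. Also $mn=d^{o(1)}$ and $\varepsilon/\SNR\ge d$. So the hypotheses of \cite[Theorem 4.10]{ding} hold with a factor $R$ to spare, and those of Theorem~\ref{thm:noise} hold as well. Write $s=s_\xi$, $\lambda=\lambda_\xi$ and $\nu=m^{1/3}/\sqrt d$. Note that $s\le L^{O(1)}/\sqrt d$ and $h\le L^{O(1)}\nu$.

\textbf{The event.} Let $Z_{j,r,i}=\ip{\w_{j,r}^{(0)}}{\bxi_i}/(\sigma_0\|\bxi_i\|)$. In addition to the event of Lemma~\ref{lem:event}, we require
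\[
y_1=1,\quad y_2=-1,\quad \ip{\bxi_1}{\bxi_2}\ge\|\bxi_1\|^2/\sqrt d,\quad Z_{1,1,1}\in[\sqrt L,\sqrt L+1],
\]
and $|Z_{j,r,i}|\le L^{1/3}$ for all other triples.

The requirements on the data, together with Lemma~\ref{lem:event}(i), have probability $\Omega(1)$. Indeed, given $\bxi_1$, the third asks a standard Gaussian to exceed $\|\bxi_1\|\le2$. Given such data, the requirement on $Z_{1,1,1}$ has probability $d^{-1/2-o(1)}$. Given also $Z_{1,1,1}$, every other $Z_{j,r,i}$ is Gaussian with variance at most $1$ and mean at most $\rho(\sqrt L+1)\le1$ in absolute value. The last requirement therefore fails with probability at most $4mn\,e^{-(L^{1/3}-1)^2/2}=o(1)$. After subtracting the failure probability $1/d$ of Lemma~\ref{lem:event}, we are left with $d^{-1/2-o(1)}$.

On this event, Lemma~\ref{lem:event}(ii) gives $\ip{\uu_{1,1}^{(t)}}{\bxi_1}\ge\sqrt L\,s/4$, and $|\ip{\uu_{j,r}^{(t)}}{\bxi_i}|\le3L^{1/3}s$ for the other triples. All responses to $\pm\vv$ are at most $1$ by Lemma~\ref{lem:slow}(b). Let $X_t=\Phi_{1,1,1}^{(t)}$, and let $Y_t$ be the largest of the other $|\Phi_{j,r,i}^{(t)}|$.

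\textbf{One coefficient reaches $2$ early.} Let $N=\lceil K\tau_\xi/\sqrt L\rceil$. While $X_t<2$ and $Y_t\le L^{1/3}s$, every interference is at most $2\rho n\le s/16$. The responses for the other triples are then at most $5L^{1/3}s$, so $Y_t$ grows by $O(\lambda L^{2/3}s^2)$ per step, and by $O(L^{1/6}s)$ in $N$ steps. Thus $Y_t\le L^{1/3}s$ holds through time $N$ or the first time with $X_t\ge2$, whichever comes first. Before that time, $g_1\ge c_0$ and $\ip{\w_{1,1}}{\bxi_1}\ge X_t+\sqrt L\,s/16$. Lemma~\ref{lem:growth}, with $\sqrt L\,s$ in place of $s$, gives a time $t_0\le N$ with $X_{t_0}\ge2$ and $Y_{t_0}\le L^{1/3}s\le h$.

\textbf{It continues to $m^{1/3}$.} Let $M=\lfloor1/(216\lambda h)\rfloor$. Then $\lambda M=\Theta(1/h)$, and $t_0+2M\le T_1$ since $h\ge s$. While $Y_t\le2h$, Lemma~\ref{lem:potential}(c) bounds the other responses by $3h$, so $Y_t$ grows by at most $108\lambda h^2$ per step. Hence $Y_t\le2h\le1$ on $[t_0,t_0+2M]$. On this interval, therefore, $\max_r\Phi_{y_2,r,2}<2$ and $g_2\ge c_0$.

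As long as $X_t\le m^{1/3}$ on this interval, we have $F_{+1}(\x_1)\le(m^{1/3}+1)^3/m+2\le10$. Then $g_1\ge c_0$ by \eqref{eq:g}, and $\ip{\w_{1,1}}{\bxi_1}\ge X_t-h\ge1$, so $X_t$ grows by at least $c_0\lambda/4$ per step. Since $\lambda M\ge d^{1/2-o(1)}$, we get $X_t\ge m^{1/3}$ for $t\ge t_0+M$.

\textbf{An opposite-label coefficient follows.} For $t\in[t_0+M,t_0+2M]$, equation \eqref{eq:decomp} gives
\[
\ip{\w_{1,1}^{(t)}}{\bxi_2}\ge\nu-|\Phi_{1,1,2}^{(t)}|-3L^{1/3}s-2\rho nh\ge\nu/2-|\Phi_{1,1,2}^{(t)}| .
\]
So either $|\Phi_{1,1,2}|$ reaches $\nu/4$ in this interval, or it grows by $\Omega(\lambda\nu^2)$ in each of the $M$ steps, for a total of $\Omega(\nu^2/h)$. In both cases
\[
|\Phi_{1,1,2}^{(t_0+2M)}|\ge\nu L^{-O(1)}\ge m^{1/3}L^{-O(1)}s .
\]
Sample $2$ is not yet memorized at time $t_0+2M$. By monotonicity, the same lower bound holds at every time at which all samples are memorized.
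\end{proof}

\end{document}
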